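# How many sample moments can a monotone density estimate preserve?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density estimate can be projected onto the family of nonincreasing densities on $[0,1]$ whose first $k$ moments equal those of the sample. We determine how large $k$ can be and what the moment conditions cost. We assume $n$ independent observations from a density on $[0,1]$ that is strictly positive and has a strictly negative Lipschitz derivative. If $K_n$ is the largest $k$ for which the family is nonempty, then $n^{-1/6}K_n$ has a nondegenerate limit law, which we identify. For a weight bounded away from zero and infinity, the least weighted integrated squared error in the family has exact order
$$k/n+n^{-1/3}(K_n+1-k)^{-4}$$
in probability, uniformly in $1\le k\le K_n$. Preserving all $K_n$ moments therefore forces an error of order at least $n^{-1/3}$, however good the original estimate is. Giving up the last $K_n^{3/4}$ of them lowers the cost to order $n^{-5/6}$.

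## RÉSUMÉ

On considère les densités non croissantes sur $[0,1]$ dont les $k$ premiers moments sont ceux d'un échantillon de taille $n$. La densité des observations est supposée strictement positive, à dérivée lipschitzienne et strictement négative. On obtient la loi limite de $n^{-1/6}K_n$, où $K_n$ est le plus grand ordre réalisable. Pour un poids compris entre deux constantes positives, la plus petite erreur quadratique intégrée dans cette famille est, en probabilité, de l'ordre exact de $k/n+n^{-1/3}(K_n+1-k)^{-4}$.

## 1 INTRODUCTION

Consider a bounded lifetime whose density is known to be nonincreasing, and a good nonparametric estimate that lacks this shape. Rychlik (1999) showed how to project the estimate onto the nonincreasing densities. This never increases the weighted integrated squared error (WISE), but it destroys the agreement with the sample moments that high order kernel estimates enjoy. He proposed to restore the agreement by adding moment conditions, and warned that the error reduction is then guaranteed only relative to densities having the sample moments. The parent density is almost surely not one of them.

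This raises two questions. How many sample moments can be restored, and how much accuracy is lost by restoring them? We answer both for smooth positive densities with negative slope. The number of moments is of order $n^{1/6}$, and it stays random on that scale. Almost all of them are cheap, but the last few are very expensive. Their number is decided by sampling noise near the endpoints of the support.

Monotone density estimation goes back to Grenander (1956). Prakasa Rao (1969) found the pointwise rate $n^{-1/3}$, which corresponds to a squared error of order $n^{-2/3}$. Corrections by weighted projection were proposed by Gajek (1986). Hall and Presnell (1999) imposed moment constraints on kernel estimates, and Barron and Sheu (1991) matched a growing number of sample moments without restricting the shape. Royset and Wets (2020) gave a general existence and consistency theory for estimates under combined constraints.

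The moment vectors of unimodal and monotone densities are described by the classical moment problem; see Johnson and Rogers (1951), Karlin and Studden (1966), and Rosen, Scholten and Vinzant (2021). A nonincreasing density is a mixture of uniform ones, and estimated moments of a mixing distribution need not be the moments of any distribution. Lindsay (1989) detected this by Hankel determinants, and Wu and Yang (2020) repaired it for Gaussian mixtures by projecting the moments. The closest work remains Rychlik (1999), where the moment vector is fixed and assumed feasible. We know of no earlier limit law for the last feasible order in this model, and of no earlier bound for the error near that order.

Section 2 states the results. The proofs are in Section 3. Section 4 contains a rule for choosing the number of moments and some remarks.

## 2 RESULTS

Let $X_1,\dots,X_n$ be independent with density $f$ on $I=[0,1]$. Throughout the paper we assume that
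$$f' \text{ is Lipschitz on } I,\qquad \max_I f'<0,\qquad f(1)>0. \tag{1}$$
We put $\mathrm{WISE}(h,f)=\int_I(h-f)^2w$, where the weight $w$ is bounded away from zero and infinity.

Let $\mathcal F$ be the family of square integrable nonincreasing densities on $I$, and define
$$\mathcal F_{n,k}=\Big\{h\in\mathcal F:\ \int_I x^jh(x)\,dx=\frac1n\sum_{i=1}^nX_i^j,\ \ j=1,\dots,k\Big\},$$
$$K_n=\max\{k\ge0:\mathcal F_{n,k}\ne\emptyset\}.$$
These families are closed, convex and decreasing in $k$. The polynomial $\prod_i(x-X_i)^2$ shows that $K_n<2n$.

To describe the limit of $K_n$, let $B$ be a Brownian motion and let $J_1$ be the Bessel function of order one. Define the continuous Gaussian process
$$Y(t)=\int_0^1y_t(s)\,dB(s),\qquad y_t(s)=(2s^3/t)^{1/2}J_1(2s\sqrt t),\qquad t\ge0,$$
with the value at $t=0$ given by continuity. Let $\mathcal E$ consist of the entire functions $P$ that vanish at $0$, are nonnegative and integrable on $[0,\infty)$, and satisfy $|P(u^2)|\le C_Pe^{2|\operatorname{Im}u|}$ for all complex $u$. Put
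$$Z=\sup\Big\{\int_0^\infty PY:\ P\in\mathcal E,\ \int_0^\infty P=1\Big\}.$$
For independent copies $Z_0,Z_1$ of $Z$, put
$$Z_f=\max\Big\{\frac{\sqrt{f(0)}}{|f'(0)|}Z_0,\ \frac{\sqrt{f(1)}}{|f'(1)|}Z_1\Big\}.$$

**PROPOSITION 1** *The variable $Z$ is almost surely positive and finite, and its support is unbounded. Under (1), $n^{-1/6}K_n$ converges in distribution to $Z_f^{-1/3}$.*

The exponent has a simple interpretation. Polynomials of degree $k$ resolve intervals of length $k^{-2}$ at the ends of $I$, and noise overcomes the slope of $f$ on intervals of length $n^{-1/3}$.

Our main result concerns the least error compatible with the moment conditions,
$$D_{n,k}=\min\{\mathrm{WISE}(h,f):h\in\mathcal F_{n,k}\}.$$

**PROPOSITION 2** *Assume (1). For every $\delta>0$ there are $c,C>0$, depending only on $f,w,\delta$, such that for all large $n$ the following holds with probability at least $1-\delta$. For all $k=1,\dots,K_n$,*
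$$c\Big[\frac kn+\frac{n^{-1/3}}{(K_n+1-k)^4}\Big]\le D_{n,k}\le C\Big[\frac kn+\frac{n^{-1/3}}{(K_n+1-k)^4}\Big]. \tag{2}$$

Let $\tilde f_n$ be any square integrable estimate, and let $Q_k$ be the WISE projection onto $\mathcal F_{n,k}$. Since $Q_k$ is nonexpansive and $\mathrm{WISE}(Q_kf,f)=D_{n,k}$,
$$D_{n,k}^{1/2}\le \mathrm{WISE}(Q_k\tilde f_n,f)^{1/2}\le \mathrm{WISE}(\tilde f_n,f)^{1/2}+D_{n,k}^{1/2}. \tag{3}$$
Thus (2) tells exactly when the projection keeps the rate of the original estimate.

**PROPOSITION 3** *Assume (1), and let $\mathrm{WISE}(\tilde f_n,f)=O_P(n^{-\alpha})$ with $1/3\le\alpha\le5/6$.*

*(i) Both $n^{1/3}\,\mathrm{WISE}(Q_{K_n}\tilde f_n,f)$ and its reciprocal are $O_P(1)$.*

*(ii) Let $k_n\le K_n$ be possibly data dependent, and positive with probability tending to one. Then $\mathrm{WISE}(Q_{k_n}\tilde f_n,f)=O_P(n^{-\alpha})$ if and only if*
$$\frac{n^{(3\alpha-1)/12}}{K_n+1-k_n}=O_P(1).$$

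For example, to keep the rate $n^{-2/3}$ it is necessary and sufficient to give up at least a number of order $K_n^{1/2}$ of the feasible moments. For the rate $n^{-4/5}$ the corresponding order is $K_n^{7/10}$.

## 3 PROOFS

We measure feasibility at order $k$ by a margin $\varepsilon_k$. Lemmas 1 and 2 give its limit law. Lemma 3 shows that it grows at least linearly as $k$ moves down from the last feasible order. Lemmas 4 and 5 are deterministic and give the two sides of (2) near that order.

We write
$$x=\sin^2(\theta/2),\quad 0\le\theta\le\pi,\qquad \varphi=\sin\theta=2\sqrt{x(1-x)},$$
so that $dx=\frac12\varphi\,d\theta$. Polynomials in $x$ are even trigonometric polynomials in $\theta$ of the same degree. Norms are unweighted unless stated otherwise, and the positive constants $c,C$ may change from line to line. Let $\ell_j$ be the orthonormal Legendre polynomials on $I$, with $\ell_j(0)=\sqrt{2j+1}$. We use the following classical facts.

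**(F1)** A polynomial of degree at most $m$ that is nonnegative on $I$ is a sum of terms $\omega q^2$ of degree at most $m$, with $\omega\in\{1,x,1-x,x(1-x)\}$. A linear functional on the polynomials of degree at most $m$ that is nonnegative on the nonnegative ones is represented by a finite positive measure on $I$. See Szegő (1975, Theorem 1.21.1) and Karlin and Studden (1966, Chapter II).

**(F2)** Polynomials of degree at most $m\ge1$ satisfy $\|p\|_\infty\le(m+1)\|p\|_2$ and $\|p\|_\infty\le(m+1)^2\|p\|_1$. They also satisfy Markov's inequality $\|p'\|\le Cm^2\|p\|$ in $L_\infty$ and in $L_1$ (Hille, Szegő and Tamarkin 1937). Trigonometric polynomials of degree at most $m$ satisfy the inequalities of Bernstein and Nikolskii:
$$\|T'\|_\infty\le m\|T\|_\infty,\qquad |T(z)|\le e^{m|\operatorname{Im}z|}\|T\|_\infty,\qquad \|T\|_\infty^4\le Cm\int_{-\pi}^{\pi}|T|^4.$$

**(F3)** Let $e_m$ be orthonormal on $I$ for a fixed Jacobi weight $\omega$ with nonnegative exponents. The functions $e_m(\omega\varphi/2)^{1/2}$ are uniformly bounded and equal
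$$\pm\sqrt{2/\pi}\,\cos\{(m+\gamma)\theta+\gamma'\}+O(1/(m\varphi)),$$
where $\gamma,\gamma'$ depend only on $\omega$. Moreover,
$$|\ell_j'|\le Ck^{5/2}(1+k\varphi)^{-3/2}\quad\text{for } j\le k,$$
and $k^{-5/2}\ell_j'(t/k^2)\to-y_t(s)$ when $k\to\infty$ and $j/k\to s>0$. See Szegő (1975, Theorems 7.32.2, 8.21.13 and 8.1.1).

**(F4)** For $x_0=\sin^2(\theta_0/2)\in(0,1)$ and $k\ge1$ there are polynomials $T,\Phi$ of degree at most $k$ such that
$$|1_{[0,x_0]}-T|\le\Phi\le C(1+k|\theta-\theta_0|)^{-2}\quad\text{on } I\setminus\{x_0\}.$$
This is Theorem 19 of Vaaler (1985), applied to the arc $[-\theta_0,\theta_0]$.

**(F5)** Let $F$ and $F_n$ be the true and empirical distribution functions. On a suitable probability space there are Brownian bridges $B_n$ with $\|F_n-F-n^{-1/2}B_n\circ F\|_\infty=O_P(n^{-1}\log n)$ (Komlós, Major and Tusnády 1975).

Define
$$\xi_k=\sum_{j=1}^k\ell_j\int\ell_j\,d(F_n-F).$$
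The function $f+\xi_k$ has the sample moments of orders $0,\dots,k$.

Let $\mathcal C_k$ be the cone of polynomials of degree at most $k+1$ that are nonnegative on $I$ and vanish at $0$ and $1$. Put
$$\Lambda(p)=\frac1n\sum_ip'(X_i),\qquad \nu(p)=\int p|f'|,\qquad \varepsilon_k=\min\{\Lambda(p):p\in\mathcal C_k,\ \nu(p)=1\}.$$
The sequence $\varepsilon_k$ is nonincreasing. Integration by parts gives, for $p\in\mathcal C_k$, $m\ge k$ and $h\in\mathcal F_{n,k}$,
$$\Lambda(p)=\nu(p)-\int p\,\xi_m', \tag{4}$$
$$\Lambda(p)=\int p'h=\int_{(0,1)}p\,d(-h). \tag{5}$$
The boundary terms in (5) vanish because $xh(x)\to0$ at $0$ and $h$ is bounded near $1$. In particular, $\mathcal F_{n,k}$ is empty if $\varepsilon_k<0$.

**LEMMA 1** *If $1\le k\le\sqrt n$, then $E\sup_I\{(1+k\varphi)|\xi_k'|\}^4\le Ck^{12}/n^2$.*

*Proof.* We have $\xi_k'(x)=\int g_x\,d(F_n-F)$, where $g_x=\sum_{j=1}^k\ell_j'(x)\ell_j$. By (F3) and (F2),
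$$\|g_x\|_2^2\le Ck^6(1+k\varphi)^{-3},\qquad\|g_x\|_\infty\le(k+1)\|g_x\|_2.$$
The formula for the fourth moment of a sum of independent variables gives
$$E\xi_k'(x)^4\le C(n^{-2}+k^2n^{-3})\|g_x\|_2^4\le Ck^{12}n^{-2}(1+k\varphi)^{-6}.$$
Apply the last inequality of (F2) to $\xi_k'$ and to $k\xi_k'\sin\theta$, and note that $k\int_0^\pi(1+k\varphi)^{-2}d\theta\le C$. $\square$

**LEMMA 2** *The variable $Z$ has the properties stated in Proposition 1. If $kn^{-1/6}\to\tau\in(0,\infty)$, then $1-\varepsilon_k$ converges in distribution to $\tau^3Z_f$.*

*Proof.* Put $U=\sqrt n\,k^{-3}\xi_k'$ and $R=\sup_I(1+k\varphi)|U|$. Then $R=O_P(1)$ by Lemma 1. By (4), the convergence assertion reduces to
$$\max\Big\{\int pU:\ p\in\mathcal C_k,\ \nu(p)=1\Big\}\longrightarrow Z_f\quad\text{in distribution}. \tag{6}$$

*The noise at the endpoints.* The variable $U(t/k^2)$ is the empirical process evaluated at $G_t=k^{-3}g_{t/k^2}$. By (F3) and dominated convergence,
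$$\int_IG_tG_{t'}\to\int_0^1y_ty_{t'}.$$
In the recurrence $(1-2x)\ell_j=a_{j+1}\ell_{j+1}+a_j\ell_{j-1}$ we have $a_j\to1/2$. Hence $\int(1-2x)G_t^2$ has the same limit as $\int G_t^2$, that is, $\int xG_t^2\to0$. It follows that
$$\int G_tf\to0,\qquad \int G_tG_{t'}f\to f(0)\int_0^1 y_ty_{t'}.$$

The function corresponding to $U(1-t/k^2)$ is $-G_t(1-x)$. It concentrates at $1$, so the covariances between the two ends tend to zero. Lindeberg's condition holds because $\|G_t\|_\infty=O(k)=o(\sqrt n)$. Markov's inequality bounds the derivatives in $t$ by $CR$, which gives tightness. Thus
$$\big(U(t/k^2),\,U(1-t/k^2)\big)\longrightarrow\big(\sqrt{f(0)}\,Y_0(t),\,\sqrt{f(1)}\,Y_1(t)\big)$$
in distribution in $C[0,\infty)^2$, where $Y_0,Y_1$ are independent copies of $Y$.

Passing to subsequences and using Skorokhod's representation, we may assume that almost surely the convergence is locally uniform and $R$ stays bounded. Then $\sup_t(1+\sqrt t)|Y_i(t)|<\infty$, so $Z<\infty$. Let $Z_i$ be the copy of $Z$ built from $Y_i$.

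*Positivity of $Z$.* We have $y_t(s)=-\sqrt{2s}\,\partial_tJ_0(2s\sqrt t)$. For $P\in\mathcal E$ with $P$ and $P'$ rapidly decreasing, this gives
$$\int PY=\int_0^1\Big\{\sqrt{2s}\int_0^\infty P'(t)J_0(2s\sqrt t)\,dt\Big\}dB(s).$$
The inner integral is $1/\pi$ times the Fourier transform of $P'(|v|^2)$, $v\in\mathbb R^2$, at radius $2s$. It vanishes for $s>1$ by the Paley–Wiener theorem. Plancherel's formula therefore gives $\operatorname{Cov}(\int PY,\int\bar PY)=\int P'\bar P'$ for any two such functions $P,\bar P$.

Take a nonzero even Schwartz function $g\ge0$ with spectrum in $[-2,2]$, and define $P_j(u^2)=u^2\{g(u-j)+g(u+j)\}$. Then $\|P_j'\|_2\to\infty$, while $P_j'\to0$ on compact sets. So $P_j'/\|P_j'\|_2\to0$ weakly. For each $m$ we can therefore choose $m$ of the centred normal variables $\int P_jY$ with arbitrarily small correlations. This shows that $\Pr(Z\le0)\le2^{-m}$ for every $m$. The support of $Z$ is unbounded because $Z$ dominates a nondegenerate normal variable.

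*Upper bound in (6).* Let $p_k$ be a maximizer. By (F2),
$$|k^{-2}p_k(\sin^2(u/k))|\le C\exp\{2(1+1/k)|\operatorname{Im}u|\},$$
and the same bound holds for $p_k(1-x)$. By Montel's theorem and Fatou's lemma, every subsequence has a further one along which $k^{-2}p_k(t/k^2)$ and $k^{-2}p_k(1-t/k^2)$ converge locally uniformly to some $P^0,P^1\in\mathcal E$, with $\sum_i|f'(i)|\int P^i\le1$.

The interval $[T/k^2,1-T/k^2]$ contributes $O(T^{-1/2})$ to $\int p_kU$. Hence, along the subsequence,
$$\int p_kU\to\sum_{i=0,1}\sqrt{f(i)}\int P^iY_i\le Z_f.$$

*Lower bound in (6).* We use Levitan's periodization. For nonzero $P\in\mathcal E$, the function $H(u)=P(u^2)/u^2$ is even, nonnegative and integrable, and its Fourier transform vanishes outside $(-2,2)$. Therefore $H_k(u)=\sum_{j\in\mathbb Z}H(u+j\pi k)$ is a polynomial of degree at most $k-1$ in $x=\sin^2(u/k)$. Then $p_k=k^4x(1-x)H_k$ belongs to $\mathcal C_k$, and
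$$\int_Ip_k=\int_{\mathbb R}\Big|\frac k2\sin\frac{2u}k\Big|^3H(u)\,du\le\int_0^\infty P.$$
Since $H_k\ge H$, we also have $\liminf k^{-2}p_k(t/k^2)\ge P(t)$. These two facts imply that $k^{-2}p_k(t/k^2)1_{\{t\le k^2\}}\to P$ in $L_1$. Consequently
$$\frac{\int p_kU}{\nu(p_k)}\to\frac{\sqrt{f(0)}}{|f'(0)|}\,\frac{\int PY_0}{\int P}.$$
The same construction at $1$ completes the proof. $\square$

Lemma 2 does not resolve single steps in $k$. For that we average over a shift of the noise, in the spirit of the estimate of Wegner (1981) for random operators.

**LEMMA 3** *For every $\delta>0$ there are $M\ge1$ and $c,C>0$ such that, for all large $n$ and $N=\lceil Mn^{1/6}\rceil$, the following hold together with probability at least $1-\delta$.*

*(a) $|\xi_N'|\le C(1+N\varphi)^{-1}$ on $I$.*

*(b) $ck/n\le\|\xi_k\|_2^2\le Ck/n$ for $1\le k\le N$.*

*(c) $f+\xi_k\in\mathcal F_{n,k}$ for every power of two $k\le cN$.*

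*(d) There is an integer $\kappa$ with $cN\le\kappa<N$ such that $\varepsilon_{\kappa+1}<0$ and*
$$\varepsilon_k\ge c(\kappa+1-k)/N,\qquad1\le k\le\kappa.$$

*Proof.* We discard finitely many events, each of arbitrarily small probability. By Lemma 2 we may fix $M$ so large that, outside such an event, $\varepsilon_N\le-1$ and $\varepsilon_k\ge1/2$ for $k=\lceil n^{1/6}/M\rceil$. Part (a) follows from Lemma 1.

Since $\int\xi_k=0$, we have $\|\xi_k\|_\infty\le\|\xi_k'\|_\infty$. So $f+\xi_k\in\mathcal F_{n,k}$ whenever $\|\xi_k'\|_\infty\le\min\{f(1),\min|f'|\}$. By Lemma 1 this condition fails with probability at most $Ck^{12}/n^2$. Summing over powers of two proves (c) for small $c$.

Let $b=B_n\circ F$ be as in (F5), and put $z_j=-\int\ell_j'b$. By (F2),
$$\max_{j\le N}\Big|\sqrt n\int\ell_j\,d(F_n-F)-z_j\Big|=O_P(N^2n^{-1/2}\log n)=o_P(1).$$
The normal vector $(z_1,\dots,z_k)$ has the covariance matrix of $(\ell_j(X_1))_{1\le j\le k}$, whose eigenvalues lie in $[f(1),f(0)]$. Chernoff's bounds for $\chi^2_k$ show that the sum over $k$ of $\Pr(\sum_{j\le k}z_j^2\notin[ck,Ck])$ is as small as we wish for suitable $c,C$. This proves (b).

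For (d), define for any continuous function $v$
$$\Lambda_v(p)=\nu(p)-n^{-1/2}\int p''v.$$
Let $\kappa(v)$ be the number of $k\in\{1,\dots,N\}$ for which $\Lambda_v>0$ on $\mathcal C_k\setminus\{0\}$. We have $\Lambda=\Lambda_v$ for $v=\sqrt n(F_n-F)$. By (F5) and (F2) we may therefore assume that
$$|\Lambda(p)-\Lambda_b(p)|\le CN^{-2}(\log N)\,\nu(p),\qquad p\in\mathcal C_N. \tag{7}$$
By the choice of $M$, the number $\kappa=\kappa(b)$ satisfies $cN\le\kappa<N$.

Put
$$\rho=(1+N\varphi)^{-4},\qquad g(x)=\int_x^{1/2}\rho,\qquad b_0(x)=\sqrt n\int_0^xg.$$
The function $g$ is odd about $1/2$, and $g(x)\le CN^{-2}(1+N^2x)^{-1}$ for $x\le1/2$. Hence $b_0(0)=b_0(1)=0$, and the squared Cameron–Martin norm of $b_0$ for the process $b$ is $n\int g^2/f\le CnN^{-6}\le C$. Also,
$$\Lambda_{v+tb_0}(p)=\Lambda_v(p)+t\int p\rho,\qquad p\in\mathcal C_N.$$
Thus $t\mapsto\kappa(v+tb_0)$ is nondecreasing, with values in $[0,N]$.

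Call $v$ *bad* if $\kappa(v+sb_0)-\kappa(v-sb_0)>ANs$ for some $s>0$. By Vitali's covering lemma, for each $v$ the set of $t$ for which $v+tb_0$ is bad has measure at most $6/A$. By Fubini's theorem there is $t\in[0,1]$ with $\Pr(b+tb_0\text{ is bad})\le6/A$. The Cameron–Martin formula and the Cauchy–Schwarz inequality then give $\Pr(b\text{ is bad})\le CA^{-1/2}$. Fix $A$ large and assume that $b$ is not bad.

If $p\in\mathcal C_N$, $\nu(p)=1$ and $\Lambda(p)\le1/2$, then (4) and (a) give $1/2\le C\int p\rho^{1/4}$. By Hölder's inequality,
$$\int p\rho\ge c. \tag{8}$$

Let $k\le\kappa$ and $s=(\kappa+1-k)/(2AN)$. Then $\kappa(b-sb_0)\ge\kappa-ANs>k-1$, so $\Lambda_b(p)\ge s\int p\rho$ on $\mathcal C_k$. For $p\in\mathcal C_k$ with $\nu(p)=1$, either $\Lambda(p)>1/2$, or (7) and (8) give $\Lambda(p)\ge cs$. This is the required lower bound on $\varepsilon_k$.

Finally, for $s=1/(2AN)$ we have $\kappa(b+sb_0)=\kappa$. So some $p\in\mathcal C_{\kappa+1}$ with $\nu(p)=1$ satisfies $\Lambda_b(p)\le-s\int p\rho$. By (7), inequality (8) applies to this $p$, and then (7) gives $\Lambda(p)<0$. $\square$

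In the next two lemmas we assume (a)–(d), take $n$ large, and write
$$k=\kappa+1-r,\qquad1\le r\le N^{3/4},\qquad W=|f'|-\xi_N'.$$
Constants do not depend on $n$, $r$ or the sample. By (4), $\Lambda(p)=\int pW$ on $\mathcal C_N$. By (a), $W$ is bounded, and it can be negative only where $\varphi\le C/N$.

**LEMMA 4** *There is $h\in\mathcal F_{n,k}$ with $\|h-f\|_2^2\le C(N/n+N^{-2}r^{-4})$.*

*Proof.* We solve the moment problem at a slightly higher order. We then use the spare degrees to confine the correction of $f+\xi_N$ to the ends of $I$.

Let $j=\lceil r/5\rceil$ and $k_1=\kappa+1-j$. By (d) we may take $\varepsilon=cj/N\le\min\{1,\varepsilon_{k_1}\}$. The bounded function $W_1=W-\varepsilon|f'|/2$ satisfies $\int pW_1\ge c\varepsilon\int p$ on $\mathcal C_{k_1}$. We claim that
$$\int pW_1+\frac{C}{jN}\{p(0)+p(1)\}\ge0 \tag{9}$$
for every polynomial $p$ of degree at most $k_1+1$ that is nonnegative on $I$.

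By (F1) it suffices to consider $p=\omega q^2$. With $m=\lfloor k_1/4\rfloor$, the polynomial
$$v=(1-x)(m+1)^{-2}\sum_{i=0}^m\ell_i(0)\ell_i$$
has $v(0)=1$, $v(1)=0$ and $\|v\|_2\le C/N$. Put
$$q_0=\omega(0)q(0)v(x)+\omega(1)q(1)v(1-x),\qquad q_1=q-q_0.$$
Then $\omega q_1^2\in\mathcal C_{k_1}$. With norms taken in $L_2(\omega)$,
$$\int pW_1\ge c\varepsilon\|q_1\|^2-C\|q_1\|\|q_0\|-C\|q_0\|^2\ge-C\varepsilon^{-1}\|q_0\|^2.$$
Since $\|q_0\|^2\le CN^{-2}\{p(0)+p(1)\}$, this proves (9).

Let $\sigma_0=W_1\,dx+C(jN)^{-1}(\delta_0+\delta_1)$ be the signed measure appearing in (9). By (F1) there is a finite positive measure $\sigma_1$ on $I$ with the same moments up to order $k_1+1$. Define
$$\chi=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^4,\qquad\Delta(x)=-\int_{[0,x]}\chi\,d(\sigma_1-\sigma_0),\qquad h=f+\xi_N+\Delta.$$
The polynomial $\chi$ has degree $4(j-1)\le k_1-k$, and
$$0\le\chi\le\min\{1,(j\varphi)^{-4}\},\qquad1-\chi\le Cj^2\varphi^2.$$
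The measure $\chi(\sigma_1-\sigma_0)$ annihilates the polynomials of degree at most $k+1$. Hence $\Delta$ is orthogonal to those of degree at most $k$, and $h$ has the sample moments of orders $0,\dots,k$.

On $(0,1)$ we have
$$d(-h)=\chi\,d\sigma_1+\{(1-\chi)W+\varepsilon\chi|f'|/2\}\,dx.$$
Where $W<0$, the first term in braces is at least $-Cj^2/N^2$ and the second is at least $cj/N$. Since $j\le N^{3/4}$, it follows that $h$ is nonincreasing.

We bound $\Delta$ by the argument of Chebyshev, Markov and Stieltjes. Let $x_0\in(0,1)$ not be an atom of $\sigma_1$, and take $T,\Phi$ from (F4). The measure $\chi(\sigma_1-\sigma_0)$ annihilates both polynomials, so
$$|\Delta(x_0)|\le\int\Phi\chi\,d(\sigma_1+|\sigma_0|)\le2\int\Phi\chi\,d|\sigma_0|.$$
Put $\varphi_0=\sin\theta_0$. Since $\chi\varphi\le Cj^{-1}(1+j\varphi)^{-2}$ and $k\ge cN$,
$$|\Delta(x_0)|\le\frac Cj\int_0^\pi\frac{d\theta}{(1+N|\theta-\theta_0|)^2(1+j\varphi)^2}+\frac{C}{jN(1+N\varphi_0)^2}\le\frac{C}{jN(1+j\varphi_0)^2}.$$
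The last step is immediate if $j\varphi_0\le1$. Otherwise it follows by splitting the integral at $|\theta-\theta_0|=\varphi_0/2$.

Therefore $\|\Delta\|_\infty\le C/N$ and $\|\Delta\|_2^2\le CN^{-2}j^{-4}$. By (b) and (F2), $\|\xi_N\|_\infty\to0$. As $f(1)>0$, the function $h$ is bounded and positive, so $h\in\mathcal F_{n,k}$. The error bound follows from (b). $\square$

**LEMMA 5** *Every $h\in\mathcal F_{n,k}$ satisfies $\|h-f\|_2^2\ge cN^{-2}r^{-4}$.*

*Proof.* We find $p\in\mathcal C_k$ for which $\Lambda(p)$ is small although $p$ decays slowly away from an endpoint. By (5), the measure $d(-h)$ must then largely avoid the tail of $p$, whereas $d(-f)$ does not.

*Step 1: reduction to Jacobi weights.* Put $V=\xi_N'/|f'|$. Then $W=|f'|(1-V)$ and $|V|\le C(1+N\varphi)^{-1}$.

For every positive Lipschitz function $g$ on $I$ there is a positive polynomial $R$ with $0\le g-R\le C\varphi^2$. Indeed, multiply the linear interpolant of $g$ at $0,1$ by a sufficiently high power of $1-x(1-x)$. Let $R_1,R_2$ be such polynomials for $|f'|$ and $1/|f'|$, and let $d$ bound their degrees. Since $\varphi^2|V|\le C/N$,
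$$R_1(1-V)\le W+C/N,\qquad R_2W\le1-V+C/N. \tag{10}$$

For a weight $\omega$ on $I$, define
$$\mu_m=\max\Big\{\int Vq^2\omega:\ \deg q\le m,\ \int q^2\omega=1\Big\}.$$
By (d), some $p\in\mathcal C_{\kappa+1}$ has $\int pW<0$. By (10), $\int pR_1(1-V)\le(C/N)\int pR_1$. Decompose $pR_1/\{x(1-x)\}$ as in (F1). One of the resulting terms of $pR_1$ satisfies the same inequality. So there is a Jacobi weight $\omega$ with exponents in $\{1,2\}$ such that
$$\mu_{m_0}\ge1-C/N,\qquad m_0=\lfloor(\kappa+d)/2\rfloor. \tag{11}$$

Fix this $\omega$, and let $q_m$ attain $\mu_m$. Apply (d) to $R_2\omega q_m^2\in\mathcal C_{2m+3+d}$ and use (10). This gives
$$1-\mu_m\ge\{c(\kappa-2m)-C\}/N\qquad\text{if }2m+3+d\le\kappa. \tag{12}$$

*Step 2: choice of the degree.* Let $e_m$ be orthonormal for $\omega$, and let $\Pi_m$ be the orthogonal projection in $L_2(\omega)$ onto the polynomials of degree at most $m$. Then
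$$\mu_mq_m=\Pi_m(Vq_m). \tag{13}$$
Put $t_m=\int q_me_m\omega$. By (13) and (F3),
$$\mu_m^2t_m^2\le\int V^2e_m^2\omega\le C\int_0^\pi V^2\,d\theta\le C/N.$$
Using (13) again,
$$(\mu_m-\mu_{m-1})(1-t_m^2)\le\int(\mu_m-V)(q_m-t_me_m)^2\omega=t_m^2\int(\mu_m-V)e_m^2\omega\le Ct_m^2.$$
Hence
$$\mu_m-\mu_{m-1}\le Ct_m^2\le C/N\qquad\text{whenever }\mu_m\ge1/2. \tag{14}$$
Downward induction from (11) gives $1-\mu_m\le C(m_0-m+1)/N$ for $m\le m_0$, as long as the right side is at most $1/2$.

Let $m_1=\lfloor(k-3-d)/2\rfloor$, so that $1-\mu_{m_1}\le Cr/N$. By (12) there is a fixed integer $L$ with $\mu_{m_1}-\mu_{m_1-Lr}\ge r/N$. One of these $Lr$ increments is at least $1/(LN)$. By (14), we obtain $m\in(m_1-Lr,m_1]$ with
$$t_m^2\ge c/N,\qquad1-\mu_m\le Cr/N. \tag{15}$$
Put $p=R_2\omega q_m^2$. Then $p\in\mathcal C_k$, and (10) gives
$$\Lambda(p)\le Cr/N. \tag{16}$$

*Step 3: the tail of $p$.* Use the variable $s=N\theta$ and put
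$$\psi(s)=N^{-1/2}q_m(\omega\varphi/2)^{1/2},\qquad\langle s\rangle=1+\min\{s,\pi N-s\}.$$
Then $\int_0^{\pi N}\psi^2\,ds=1$, $\ p\,dx=R_2\psi^2\,ds$, and $|V|\le C/\langle s\rangle$.

Let $\bar e_m$ be orthonormal for $x\omega$, and put
$$E=e_m(\omega\varphi/2)^{1/2},\qquad\bar E=\bar e_m(x\omega\varphi/2)^{1/2},\qquad z=\sin(\theta/2).$$
The polynomial $x\bar e_m$ is a linear combination of $e_{m+1}$ and $e_m$. We substitute it in the Christoffel–Darboux formula, a device similar to that of Pollard (1948). Then (13) becomes
$$\mu_m\psi(s)=\int_0^{\pi N}\mathcal K(s,s')(V\psi)(s')\,ds',\qquad
\mathcal K(s,s')=\frac{\gamma_m}N\,\frac{z\bar E(s)E(s')-z'E(s)\bar E(s')}{z^2-z'^2}. \tag{17}$$
Here $z'$ corresponds to $s'$, and $\gamma_m$ is the ratio of the positive leading coefficients of $e_m$ and $\bar e_m$. The explicit norms of the Jacobi polynomials give $\gamma_m\to1/2$.

Formula (17) and its counterpart at the other endpoint give $|\mathcal K|\le C/|s-s'|$. Summing the bounds in (F3) over the degrees $0,\dots,m$ gives $|\mathcal K|\le C$. By the Cauchy–Schwarz inequality,
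$$|\psi(s)|\le C\Big(\int_0^{\pi N}\frac{ds'}{(1+|s-s'|)^2\langle s'\rangle^2}\Big)^{1/2}\le\frac C{\langle s\rangle}. \tag{18}$$
In particular, $|V\psi|\le C\langle s\rangle^{-2}$.

By (13) and (15), the number $\int_0^{\pi N}EV\psi\,ds=\sqrt N\mu_mt_m$ is bounded away from zero. The same is therefore true of the integral over one half of the range. We treat the case
$$|\beta|\ge c,\qquad\beta=\int_0^{\pi N/2}EV\psi\,ds.$$
In the other case the rest of the proof applies with $\theta$ replaced by $\pi-\theta$.

Let $2\le s\le N$, and split the integral in (17) into three parts.

- For $s'\le s/2$ we have $\mathcal K=\gamma_m\bar E(s)E(s')/(Nz)+O(s'/s^2)$. Also, $\int_0^{s/2}EV\psi=\beta+O(1/s)$.
- The range $s/2<s'\le\pi N/2$ contributes $O(s^{-2}\log s)$.
- The range $s'>\pi N/2$ contributes $O(1/N)$.

Altogether,
$$\mu_m\psi(s)=\gamma_m\beta\,\frac{\bar E(s)}{Nz}+O\Big(\frac{\log s}{s^2}+\frac1N\Big).$$
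Now $Nz\le s/2$ and $m\ge cN$. The cosine formula in (F3) therefore gives constants $S_0,\eta_0>0$ such that
$$\int_S^{2S}\psi^2\,ds\ge c/S\qquad\text{for }S_0\le S\le\eta_0N. \tag{19}$$

*Step 4: testing $h$.* Take $S=\eta N/r$, where the constant $\eta\le\min\{\eta_0,1/3\}$ will be fixed shortly. For large $n$ we have $S\ge\eta N^{1/4}\ge S_0$. Let $\zeta$ take values in $[0,1]$, equal $1$ for $S\le s\le2S$, vanish outside $S/2\le s\le3S$, and satisfy $|d\zeta/ds|\le2/S$. By (5), (16) and (19),
$$\int(p\zeta)'(f-h)\,dx=\int p\zeta|f'|\,dx-\int p\zeta\,d(-h)\ge\frac cS-\frac{Cr}N\ge\frac c{2S}, \tag{20}$$
once $\eta$ is small enough.

By (18), the trigonometric polynomial $p\sin^3\theta$ is bounded by $C/N$. Its degree is $O(N)$, so by Bernstein's inequality its derivative in $s$ obeys the same bound. On the support of $\zeta$, both $p$ and $|dp/ds|$ are therefore at most $CN^2S^{-3}$. There we also have $dx/ds\ge cS/N^2$. Thus
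$$\int\{(p\zeta)'\}^2dx\le C\,N^4S^{-6}\cdot\frac{N^2}S\cdot S=CN^6S^{-6}.$$
Applying the Cauchy–Schwarz inequality to (20), we obtain $\|h-f\|_2\ge cS^2N^{-3}\ge cN^{-1}r^{-2}$. $\square$

*Proof of Proposition 1.* On the event of Lemma 3, the family $\mathcal F_{n,\kappa+1}$ is empty by (5), and $\mathcal F_{n,\kappa}$ is nonempty by Lemma 4. So $K_n=\kappa$, and $K_n\ge k$ is equivalent to $\varepsilon_k>0$. Since $\delta$ is arbitrary, this equivalence holds with probability tending to one.

Take $k=\lceil\tau n^{1/6}\rceil$. By Lemma 2,
$$\Pr(n^{-1/6}K_n\ge\tau)\to\Pr(\tau^3Z_f<1)$$
for all but countably many $\tau>0$. The properties of $Z$ were proved in Lemma 2. $\square$

*Proof of Proposition 2.* We may take $w=1$. We work on the event of Lemma 3, where $K_n=\kappa$ and both $\kappa$ and $N$ are of order $n^{1/6}$. For $1\le k\le\kappa$, put $r=\kappa+1-k$.

For $h\in\mathcal F_{n,k}$, the projection of $h-f$ onto the polynomials of degree at most $k$ is $\xi_k$. Hence $D_{n,k}\ge ck/n$ by (b). If $r\le N^{3/4}$, Lemma 5 supplies the second term of the lower bound. If $r>N^{3/4}$, that term is at most $Ck/n$. Indeed, it is $O(N/n)$ when $k\ge\kappa/2$, and $O(1/n)$ when $k<\kappa/2$.

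For the upper bound, note that $D_{n,k}$ is nondecreasing in $k$ and that $N^{-5}\le N/n$. Lemma 4, applied with $\min\{r,\lfloor N^{3/4}\rfloor\}$ in place of $r$, gives
$$D_{n,k}\le C(N/n+N^{-2}r^{-4}).$$
This suffices when $k\ge cN/2$. For smaller $k$, use (c) and (b) with a power of two in $[k,2k)$ to get $D_{n,k}\le Ck/n$. $\square$

*Proof of Proposition 3.* By Proposition 1, $K_n/n=O_P(n^{-5/6})$. Part (i) now follows from (2) and (3). By the same inequalities, the projected estimate in (ii) has error $O_P(n^{-\alpha})$ exactly when $n^{-1/3}(K_n+1-k_n)^{-4}=O_P(n^{-\alpha})$. This is the stated condition. $\square$

## 4 ALGORITHMS AND REMARKS

*An algorithm for restoring sample moments.* Let $T_j$ denote the Chebyshev polynomials.

1. For $j=0,1,\dots$, compute $\lambda_j=\Lambda\big(x(1-x)T_j(1-2x)\big)$.
2. Find the largest $\kappa$ for which the Toeplitz matrix $[\lambda_{|i-j|}]_{i,j=1}^{\kappa}$ is positive definite, with $\kappa=0$ if $\lambda_0\le0$.
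3. Put $k=\max\{0,\kappa-\lceil\kappa^{3/4}\rceil\}$.
4. Project $\tilde f_n$ onto $\mathcal F_{n,k}$ by the iteration of Rychlik (1999), which adapts that of Boyle and Dykstra (1986).

By the Fejér–Riesz theorem, the members of $\mathcal C_m$ are the functions $x(1-x)\sum_{i,j=1}^ma_ia_j\cos(i-j)\theta$ with real $a_i$. So the matrix of order $m$ in step 2 is positive definite exactly when $\varepsilon_m>0$. Under (1), step 2 therefore returns $K_n$ with probability tending to one. By (2) and (3), the output satisfies
$$\mathrm{WISE}(Q_k\tilde f_n,f)^{1/2}\le \mathrm{WISE}(\tilde f_n,f)^{1/2}+O_P(n^{-5/12}).$$
The rule needs no knowledge of $f$, and the proportion of feasible moments that it preserves tends to one.

The large error at $k=K_n$ comes from the two constraints acting together. Monotonicity alone costs nothing, since $f\in\mathcal F$. The moment conditions alone cost only $O_P(n^{-5/6})$, since $f+\xi_{K_n}$ is a density with probability tending to one. The lower bound in (2) concerns every member of $\mathcal F_{n,k}$. It therefore also applies to estimates selected from this family by entropy, likelihood or any other criterion.

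Our results give orders in probability, and they do not identify the constants in (2). The assumptions in (1) are used throughout. Densities that vanish at the right endpoint or have flat pieces are not covered, and neither is the symmetric unimodal family.
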